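\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathfrak H}
\newcommand{\hn}[1]{\lVert #1\rVert_{\mathfrak H}}
\newcommand{\bt}{\mathbf t}

\title{Observation Times for the Level of a Rough Vasicek Process:\\
Fixed and Sequential Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The fractional Vasicek process $dX_t=a(b-X_t)\,dt+dB^H_t$ may be observed $n$ times, at any instants. We ask how well the level $b$ can be estimated, and whether it helps to choose the instants from the data. For $H\ge\frac12$ the minimax quadratic risk is asymptotically that of $n$ independent observations. For $H<\frac12$ it is of smaller order: it is equivalent to $K_Ha^{-2H}n^{-\gamma_H}$, where $\gamma_H=1+H(1-2H)$ and $K_H$ is given by a sharp fractional Gagliardo--Nirenberg inequality. After rescaling, all asymptotically optimal designs converge to the same non-uniform, compactly supported density. Sequential sampling gains nothing when $a$ and $H$ are known. When $H$ is unknown it gains a factor of exact order $(\log n)^{\gamma_H}$. Indeed, the effective sample size of any design fixed in advance, integrated over $H$, is $O(n/\log n)$, and this bound is attained, whereas a two-stage design reaches the optimal constant without knowing $a$ or $H$.

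\medskip
\noindent\textbf{Keywords:} Fractional Vasicek process; optimal design; sequential sampling; minimax risk; fractional Gagliardo--Nirenberg inequality.

\noindent\textbf{MSC 2020:} 60G22; 62M09; 62K05; 62L05; 49J45.
\end{abstract}

\section{Introduction}

The fractional Vasicek process describes a quantity, such as an interest rate or a log-volatility, which is pulled towards a long-run level and perturbed by correlated noise. It solves
\begin{equation}\label{eq:model}
X_0=0,\qquad dX_t=a(b-X_t)\,dt+dB^H_t,\qquad t\ge0,
\end{equation}
where $a>0$, $b\in\R$ and $B^H$ is a fractional Brownian motion (fBm). In the rough case $H<\frac12$, a continuous record on $[0,T]$ determines $b$ with an error of order $T^{H-1}$, which is smaller than the usual $T^{-1/2}$; see Xiao and Yu~\cite{XY} and, for efficiency, Chiba and Takabatake~\cite{CT}. Sampling with a fixed step destroys this advantage and gives the order $n^{-1/2}$ \cite{WXYZ,TYZ}. Douissi~\cite{D} recently showed that the sample mean on a grid of step $\Delta_n$ and horizon $T_n=n\Delta_n$ obeys the same central limit theorem as the continuous time average, provided that
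\begin{equation}\label{eq:mesh}
T_n^{1-2H}\Delta_n^{1+2H}\to0 .
\end{equation}
For a given number of observations, a long horizon and a fine mesh are thus in competition. This leads to the questions of the present paper. Where should $n$ observations be placed in order to estimate $b$? And since the balance depends on $H$, can they be placed before $H$ is known?

Estimation of the mean of a stationary sequence goes back to Grenander and to Adenstedt~\cite{A}; Ginovyan~\cite{G} gives a recent survey. The sampling times are prescribed in that theory. The choice of times under correlated errors was initiated by Sacks and Ylvisaker~\cite{SY}; see also Ritter~\cite{R}. Closest to our setting are Stein~\cite{S} and Benhenni~\cite{B}, who predict $\int gZ$ from quantile designs, for a given weight $g$ on a given interval and a process $Z$ of fractional smoothness. The zeta constant and the rule that the design density should be a power of $g$, both of which reappear below, come from this literature. In our problem the interval and the weight are themselves unknowns, and the points may split into clusters at any scales. We are not aware of earlier results on either question for \eqref{eq:model}.

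For $H<\frac12$ put
\[
\gamma_H=(1-H)(1+2H)\in\bigl(1,\tfrac98\bigr],\qquad z_H=-\zeta(-2H)>0 .
\]
We prove the following.
\begin{itemize}
\item \emph{Regular grids.} Condition \eqref{eq:mesh} is necessary as well as sufficient. The best step is of order $n^{H-1/2}$, exactly where \eqref{eq:mesh} ceases to hold (Theorem~\ref{thm:grid}).
\item \emph{Known Hurst index.} For $H<\frac12$, the minimax risk over all estimators and all sequential designs is equivalent to $K_Ha^{-2H}n^{-\gamma_H}$, where
\[
K_H=\min\Bigl\{\Var\int g\,dB^H+z_H\Bigl(\int g^{1/(1+H)}\Bigr)^{2+2H}:\ g\ge0,\ \int g=1\Bigr\}.
\]
The minimizer is unique up to translation, and it determines the limiting shape of every asymptotically optimal fixed design (Theorem~\ref{thm:main}). No regular grid is asymptotically optimal. For $H\ge\frac12$ the risk is equivalent to $H\Gamma(2H)a^{-2H}/n$ (Proposition~\ref{prop:smooth}).
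\item \emph{Unknown Hurst index.} If $v_H(\bt)$ is the minimax risk of a fixed $n$-point design $\bt$, then
\[
\int_{H_-}^{H_+}v_H(\bt)^{-1/\gamma_H}\,dH\le C\,\frac n{\log n}\qquad(0<H_-<H_+<\tfrac12)
\]
(Theorem~\ref{thm:budget}). So a sequence of fixed designs can have the optimal rate only for a Lebesgue-null set of indices. Up to constants, the total $n/\log n$ can be shared among the indices according to any positive continuous density (Theorem~\ref{thm:fixed}). Two stages suffice to remove the logarithm and to recover $K_Ha^{-2H}$ for all $a$ and all $H<\frac12$ at once (Theorem~\ref{thm:two}).
\item \emph{Technical tools.} We represent a linear estimator by a piecewise exponential kernel, whose sawtooth oscillation accounts for the second term in $K_H$. Related sawtooth energies, periodic and with equal jumps, arise for misfit dislocations \cite{DPS,DGP}. To allow arbitrary knots and jumps we use oscillating test functions in the manner of Cioranescu and Murat~\cite{CM}, together with the concentration-compactness idea of Lions~\cite{Lio}. Uniqueness rests on the interpolation of Delgadino, Yan and Yao~\cite{DYY}.
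\end{itemize}
We do not have a closed form for $K_H$; Corollary~\ref{cor:eff} gives explicit bounds.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:grid} deals with regular grids. Sections~\ref{sec:known} and~\ref{sec:unknown} treat a known and an unknown Hurst index. The Appendix contains the analysis of the limit problem and of a pilot estimator.

\section{Preliminaries}\label{sec:prelim}

Except in Lemma~\ref{lem:seq} and Proposition~\ref{prop:smooth}, we assume $0<H<\frac12$. We write
\[
\gamma=\gamma_H,\qquad q=\frac1{1+H},\qquad \tau_n=n^{H+1/2},\qquad c_H=\Gamma(2H+1)\sin(\pi H).
\]
Thus $\tau_n^{2-2H}=n^\gamma$, and the functional equation of $\zeta$ gives
\begin{equation}\label{eq:z}
z_H=c_H\sum_{k\ne0}|2\pi k|^{-1-2H}.
\end{equation}
Positive constants $c,C$ never depend on $n$ or on the design. We use $\|g\|_r=(\int|g|^r)^{1/r}$ also for $r<1$.

\subsection{The stationary solution and the space of integrands}

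For every $H\in(0,1)$,
\begin{equation}\label{eq:X}
X_t=\int_0^te^{-a(t-u)}(ab\,du+dB^H_u)=b+Z_t-e^{-at}(b+Z_0),\qquad Z_t=\int_{-\infty}^te^{-a(t-u)}dB^H_u .
\end{equation}
The process $Z$ is centered, stationary and Gaussian. Its covariance is
\begin{equation}\label{eq:spec}
\rho(t)=\int_\R e^{it\lambda}f(\lambda)\,d\lambda,\qquad f(\lambda)=\frac{c_H}{2\pi}\,\frac{|\lambda|^{1-2H}}{a^2+\lambda^2},
\end{equation}
with $\rho(0)=H\Gamma(2H)a^{-2H}$ and $|\rho(t)|\le C|t|^{2H-2}$; see \cite{CKM} and \cite[Lemma~A.1]{D}.

For $H<\frac12$ and $\hat h(\xi)=\int e^{-i\xi x}h(x)dx$, the variance of the Wiener integral $B^H(h)$ is \cite{PT}
\begin{equation}\label{eq:norm}
\hn h^2=\frac{c_H}{2\pi}\int|\hat h(\xi)|^2|\xi|^{1-2H}d\xi=\frac{H(1-2H)}2\iint\frac{(h(x)-h(y))^2}{|x-y|^{2-2H}}\,dx\,dy .
\end{equation}
The two expressions agree because
\begin{equation}\label{eq:symbol}
H(1-2H)\int_0^\infty|e^{i\xi y}-1|^2y^{2H-2}dy=c_H|\xi|^{1-2H}.
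\end{equation}
We let $\HH$ be the Hilbert space of $h\in L^{1/H}(\R)$ with $\hn h<\infty$. It is the homogeneous Sobolev space of order $\frac12-H$, and $\hn{T^{-1}h(\cdot/T)}^2=T^{2H-2}\hn h^2$. Four known facts will be needed.
\begin{itemize}
\item \textbf{Sobolev inequality} \cite{Lie}. With $S_H=c_H(2\pi)^{1-2H}\Gamma(1-H)/\Gamma(H)$,
\begin{equation}\label{eq:sob}
\hn h^2\ge S_H\|h\|_{1/H}^2 .
\end{equation}
\item \textbf{Compactness} \cite[Theorem~7.1]{DPV}. Bounded subsets of $\HH$ are relatively compact in $L^2_{\rm loc}$.
\item \textbf{Rearrangement} \cite[Theorem~A.1]{FS}. The symmetric decreasing rearrangement $h^*$ of a nonnegative $h\in\HH$ satisfies $\hn{h^*}\le\hn h$, with equality only if $h$ is a translate of $h^*$.
\item \textbf{Torsion function} \cite{Ge}. The fractional Laplacian of order $\frac12-H$ of $\beta_L(x)=(L^2-x^2)_+^{1/2-H}$ is a positive constant on $(-L,L)$. Equivalently, $\langle\beta_L,\phi\rangle_\HH=c\int\phi$ for all $\phi\in\HH$ vanishing outside $[-L,L]$.
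\end{itemize}

\subsection{Designs and minimax risk}

A \emph{fixed design} is a set $\bt=\{t_1<\dots<t_n\}\subset(0,\infty)$; we put $t_0=0$. Let $v(\bt)=v_H(\bt)$ be the variance of the best linear unbiased estimator of $b$ based on $X_{t_1},\dots,X_{t_n}$, with $a$ and $H$ known. The observations form a Gaussian linear model, so $1/v(\bt)$ is their Fisher information for $b$. Put $V_n=\inf_\bt v(\bt)$.

In a \emph{sequential design}, each new time is a measurable function of the values already observed and of an independent random variable. The $n$ times are positive and distinct. Let
\[
R_n=\inf\ \sup_{b\in\R}\E(\tilde b-b)^2,
\]
where the infimum is over all sequential designs and all estimators $\tilde b$. Both may depend on $a$ and $H$. The next lemma is an instance of the principle that adaption does not help in linear Gaussian problems \cite{WW}.

\begin{lemma}\label{lem:seq}
Let $H\in(0,1)$. For every sequential design, every estimator and every interval $I$ of length $\ell$,
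\[
\sup_{b\in I}\E(\tilde b-b)^2\ge\bigl(V_n^{-1}+4\pi^2\ell^{-2}\bigr)^{-1}.
\]
For a fixed design $\bt$, the same holds with $v(\bt)$ in place of $V_n$. In particular $R_n=V_n$, and $v(\bt)$ is the minimax risk of $\bt$.
\end{lemma}

\begin{proof}
For a deterministic list of times, the $i$-th observation given the previous ones has law $\mathcal N(\alpha_i+b\beta_i,\sigma_i^2)$. Here $\alpha_i$ is linear in the previous values and free of $b$, the numbers $\beta_i,\sigma_i$ depend only on the first $i$ times, and $\sum_i\beta_i^2/\sigma_i^2=1/v(\bt)$. For a sequential design, given the auxiliary variable, the joint density of the observations is the same product of normal densities, evaluated at the selected times. The score is therefore $\sum_i\beta_i\varepsilon_i/\sigma_i$, with $\varepsilon_i$ standard normal given the past. It is centered and has variance $\E[1/v(\bt)]\le1/V_n$.

The van Trees inequality \cite{GL} bounds the Bayes risk from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The squared cosine prior on $I$ has information $4\pi^2/\ell^2$. The last assertion follows by letting $\ell\to\infty$.
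\end{proof}

\subsection{Piecewise exponential kernels}

For $T>0$, let $\mathcal P(n,T)$ be the set of functions $h\ge0$ for which there are \emph{knots} $x_0<\dots<x_n$ such that $h$ vanishes outside $(x_0,x_n]$ and is a multiple of $e^{Tx}$ on each \emph{piece} $(x_{i-1},x_i]$.

By \eqref{eq:X}, the linear combinations of $X_{t_1},\dots,X_{t_n}$ are exactly the variables $ab\int h+B^H(h)$, where $h$ vanishes outside $(0,t_n]$ and is a real multiple of $e^{au}$ on each $(t_{i-1},t_i]$. So $v(\bt)$ is the minimum of $\hn h^2/(a\int h)^2$ over these $h$. By \eqref{eq:norm}, passing to $|h|$ does not increase this ratio. After a dilation we obtain, for every $T>0$,
\begin{equation}\label{eq:v}
v(\bt)=a^{-2H}T^{2H-2}\min\Bigl\{\hn h^2:\ h\in\mathcal P(n,T)\text{ with knots }at_i/T,\ \int h=1\Bigr\}.
\end{equation}
Hence $U_n:=a^{2H}V_n$ does not depend on $a$. By translation invariance,
\begin{equation}\label{eq:U}
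\hn h^2\ge T^{2-2H}U_k\Bigl(\int h\Bigr)^2\qquad\text{for all }h\in\mathcal P(k,T).
\end{equation}

The following inequality says that both very short and very long gaps carry little information.

\begin{lemma}[Gap inequality]\label{lem:gap}
Let $h\in\mathcal P(n,T)$, let $A$ be a union of pieces and let $D>0$. Then
\[
\Bigl(\int_Ah\Bigr)^2\le C\hn h^2\Bigl[\Bigl(\sum_{|J|\le D}|J|\Bigr)^{2-2H}+T^{-2}\sum_{|J|>D}\min\{|J|,T^{-1}\}^{-2H}\Bigr],
\]
where the sums run over the pieces $J\subset A$. The constant $C$ depends only on $H$ and is locally bounded on $(0,\frac12)$. In particular, if $T=\tau_n$ and $A$ consists of $k$ pieces, then
\begin{equation}\label{eq:few}
\Bigl(\int_Ah\Bigr)^2\le C\,\frac kn\,\hn h^2 .
\end{equation}
\end{lemma}

\begin{proof}
On the union $A'$ of the pieces with $|J|\le D$, use $\int_{A'}h\le|A'|^{1-H}\|h\|_{1/H}$ and \eqref{eq:sob}. For the other pieces, let $e_J$ be the contribution of $J\times J$ to the double integral in \eqref{eq:norm}, so that $\sum_Je_J\le\hn h^2$. By the Cauchy--Schwarz inequality it suffices to show
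\[
\Bigl(\int_Jh\Bigr)^2\le Ce_J\,T^{-2}\min\{|J|,T^{-1}\}^{-2H}.
\]
By scaling we may take $T=1$, $J=(-d,0]$ and $h=e^x$ on $J$. Put $\delta=\min\{d,1\}$. Then $\int_Jh\le\delta$, while $|e^x-e^y|\ge|x-y|/e$ on $(-\delta,0]$ gives $e_J\ge c\,\delta^{2+2H}$. This proves the claim. For \eqref{eq:few}, take $D=1/n\le1/\tau_n$. The bracket is then at most $(k/n)^{2-2H}+k/n$.
\end{proof}

\section{Regular grids}\label{sec:grid}

Let $t_i=i\Delta_n$, and let $\hat b_n=\frac1n\sum_{i=0}^{n-1}X_{t_i}$ be the estimator studied in \cite{D}.

\begin{theorem}\label{thm:grid}
Assume $\Delta_n\to0$ and $T_n=n\Delta_n\to\infty$, and put
\[
s_n^2=a^{-2}T_n^{2H-2}+z_H\,\Delta_n^{1+2H}T_n^{-1}.
\]
\begin{enumerate}
\item[(a)] Both $\Var(\frac1n\sum_{i<n}Z_{t_i})$ and $\E(\hat b_n-b)^2$ are equivalent to $s_n^2$, and $(\hat b_n-b)/s_n\Rightarrow\mathcal N(0,1)$. In particular, $T_n^{1-H}(\hat b_n-b)\Rightarrow\mathcal N(0,a^{-2})$ if and only if \eqref{eq:mesh} holds.
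\item[(b)] No estimator has a better order on this grid: $v(\bt)\ge c\,s_n^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We drop the index from $\Delta_n$ and $T_n$. The last term of \eqref{eq:X} contributes $O(1/T)=o(s_n)$ in $L^2$, and $\hat b_n$ is Gaussian. So we only need to evaluate
\[
\Var\Bigl(\frac1n\sum_{i<n}Z_{t_i}\Bigr)=\int f(\lambda)\frac{\sin^2(T\lambda/2)}{n^2\sin^2(\Delta\lambda/2)}\,d\lambda .
\]
On $|\lambda|\le\pi/\Delta$ substitute $\lambda=\xi/T$. The quotient of sines is at most $\min\{1,\pi^2/\xi^2\}$. By dominated convergence this part is equivalent to $a^{-2}T^{2H-2}\hn{\mathbf 1_{[0,1]}}^2=a^{-2}T^{2H-2}$. On the rest of the line substitute $\lambda=(\theta+2\pi k)/\Delta$, which gives
\[
(1+O(\Delta^2))\,\frac{\Delta^{1+2H}}T\int_{-\pi}^\pi\frac{\sin^2(n\theta/2)}{2\pi n\sin^2(\theta/2)}\;c_H\sum_{k\ne0}|\theta+2\pi k|^{-1-2H}\,d\theta .
\]
The integral tends to $z_H$ by Fej\'er's theorem and \eqref{eq:z}.

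(b) Use \eqref{eq:v} and Lemma~\ref{lem:gap} in $\mathcal P(n,a)$, first with $D=\Delta$ and then with $D=\Delta/2$. This gives $1/v(\bt)\le C\min\{T^{2-2H},n\Delta^{-2H}\}$.
\end{proof}

If we write $T_n=\ell\tau_n/a$, then $s_n^2=a^{-2H}n^{-\gamma}(\ell^{2H-2}+z_H\ell^{2H})$. The minimum over $\ell$ is $\Lambda_Ha^{-2H}n^{-\gamma}$, and it is reached at the step $\Delta_n^*$, where
\begin{equation}\label{eq:step}
\Lambda_H=\frac{z_H^{1-H}}{H^H(1-H)^{1-H}},\qquad \Delta_n^*=\frac1a\sqrt{\frac{1-H}{Hz_H}}\;n^{H-1/2}.
\end{equation}

\section{Optimal designs for a known Hurst index}\label{sec:known}

\subsection{The case $H\ge\frac12$}

\begin{proposition}\label{prop:smooth}
If $\frac12\le H<1$, then $\rho(0)/(n+1)\le R_n\le\rho(0)/n$.
\end{proposition}

\begin{proof}
For the upper bound take $t_i=iM$ with equal weights, and let $M\to\infty$.

By \eqref{eq:X}, the error of a linear unbiased estimator is $\sum_{i=0}^nw_iZ_{t_i}$ with $\sum_{i=0}^nw_i=1$. The function $u^{1/2-H}/(a^2+u)$ is completely monotone. Hence $f$ is a mixture of centered Gaussian functions, and $\rho/\rho(0)$ is a probability mixture of the functions $e^{-rt^2}$. We conclude with an inequality of Vyb\'iral~\cite{V}. Write $e^{-r(t_i-t_j)^2/2}=\langle e_i,e_j\rangle$ with unit vectors $e_i\in\R^{n+1}$, and put $A=\sum_iw_ie_ie_i^{\top}$. Then
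\[
\sum_{i,j}w_iw_je^{-r(t_i-t_j)^2}=\operatorname{tr}A^2\ge\frac{(\operatorname{tr}A)^2}{n+1}=\frac1{n+1}.\qedhere
\]
\end{proof}

\subsection{The limit problem}

We return to $H<\frac12$, and set
\[
\mathcal L(g)=\hn g^2+z_H\|g\|_q^2,\qquad K_H=\inf\{\mathcal L(g):\ g\in\HH\text{ is a probability density}\}.
\]
The next result is proved in Appendix~\ref{app:limit}.

\begin{proposition}\label{prop:limit}
The infimum is attained, and the minimizers are the translates of a single symmetric decreasing density $g_H$. There is $L_H<\infty$ such that $g_H>0$ on $(-L_H,L_H)$ and $g_H(x)\le C(L_H^2-x^2)_+^{1/2-H}$ on $\R$.
\end{proposition}

Let $p_H=g_H^q/\int g_H^q$, and let $F_H:[-L_H,L_H]\to[0,1]$ be its distribution function. If $g$ is a probability density and $p\ge0$ satisfies $\int p\le1$, then
\begin{equation}\label{eq:holder}
\int g^2p^{-1-2H}\ge\|g\|_q^2,
\end{equation}
with the convention $0\cdot\infty=0$. When both sides are finite, equality holds exactly for $p=g^q/\int g^q$. This is H\"older's inequality applied to $g^q=(g^2p^{-1-2H})^{q/2}p^{1-q/2}$.

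\subsection{The upper bound}

\begin{lemma}\label{lem:upper}
Take the knots $x_i=F_H^{-1}(i/n)$, $0\le i\le n$, and let $0\le\varphi\in C_c^\infty(-L_H,L_H)$. Define $h_n\in\mathcal P(n,\tau_n)$ by $h_n(x)=\varphi(m_J)e^{\tau_n(x-m_J)}$ on the piece $J$ with midpoint $m_J$. Then
\[
\int h_n\to\int\varphi,\qquad \hn{h_n}^2\to\hn\varphi^2+z_H\int\varphi^2p_H^{-1-2H}.
\]
Moreover, the absolute values of the jumps of $h_n$ add up to at most $\|\varphi'\|_1+\tau_n\int h_n$.
\end{lemma}

\begin{proof}
Write $p=p_H$, $\varepsilon_n=\tau_n/n\to0$ and $u_n=(h_n-\varphi)/\varepsilon_n$. The density $p$ is bounded below near the support of $\varphi$, so the pieces meeting this support have length $O(1/n)$. Hence, uniformly,
\[
u_n(x)=\varphi(x)\,n(x-m_J)+O(\varepsilon_n+\tau_n^{-1}),\qquad x\in J.
\]
The functions $u_n$ are uniformly bounded, vanish outside $[-L_H,L_H]$, have at most $n+1$ jumps, and satisfy $|u_n'|\le Cn$ between the jumps. Therefore
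\[
\Phi_n(y):=\int\bigl(u_n(x+y/n)-u_n(x)\bigr)^2dx\le C\min\{y,1\},\qquad y>0.
\]
Fix $y$, and let $S$ be the $1$-periodic function equal to $\theta-\frac12$ on $(0,1]$. Almost every $x\in(-L_H,L_H)$ is a continuity point of $p$. The pieces within distance $O(1/n)$ of such a point have length $(1+o(1))/(np(x))$. So the average of $(u_n(\cdot+y/n)-u_n)^2$ over the piece containing $x$ tends to
\[
\frac{\varphi(x)^2}{p(x)^2}\int_0^1\bigl(S(\theta+p(x)y)-S(\theta)\bigr)^2d\theta=\frac{\varphi(x)^2}{p(x)^2}\sum_{k\ne0}\frac{|e^{2\pi ikp(x)y}-1|^2}{(2\pi k)^2}.
\]
By bounded convergence, $\Phi_n(y)$ tends to the integral of this expression in $x$. Since $\varepsilon_n^2n^{1-2H}=1$, dominated convergence, \eqref{eq:symbol} and \eqref{eq:z} give
\[
\hn{h_n-\varphi}^2=H(1-2H)\int_0^\infty\Phi_n(y)\,y^{2H-2}dy\to z_H\int\varphi^2p^{-1-2H}.
\]
Also $h_n-\varphi\to0$ in $L^1$ and $\hat\varphi$ decays rapidly, so $\langle h_n-\varphi,\varphi\rangle_\HH\to0$. This proves both limits.

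Finally, the jump between consecutive pieces $J,J'$ is at most
\[
|\varphi(m_J)-\varphi(m_{J'})|+\varphi(m_J)\bigl(e^{\tau_n|J|/2}-1\bigr)+\varphi(m_{J'})\bigl(1-e^{-\tau_n|J'|/2}\bigr)
\]
in absolute value, with the value $0$ for the missing neighbour at $x_0$ and $x_n$. Summing gives the last claim.
\end{proof}

Define the \emph{quantile design} $\bt_n^*$ by
\begin{equation}\label{eq:quantile}
t_i^*=a^{-1}n^{H+1/2}\bigl(L_H+F_H^{-1}(i/n)\bigr),\qquad1\le i\le n.
\end{equation}
For use in Section~\ref{sec:unknown}, let $\mathcal M_n$ be the set of measures $\mu=\sum_{i=1}^nw_i\delta_{t_i}$ on $\R$ with $\sum w_i=1$ and $\sum|w_i|\le2$. Put $W_n(a,H)=\inf_{\mu\in\mathcal M_n}\Var\int Z\,d\mu$.

\begin{corollary}\label{cor:upper}
The upper limits of $n^\gamma v(\bt_n^*)$ and of $n^\gamma W_n(a,H)$ are at most $K_Ha^{-2H}$.
\end{corollary}

\begin{proof}
By \eqref{eq:v} and Lemma~\ref{lem:upper}, for every nonzero $\varphi$ as in the lemma,
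\[
\limsup a^{2H}n^\gamma v(\bt_n^*)\le\Bigl(\hn\varphi^2+z_H\int\varphi^2p_H^{-1-2H}\Bigr)\Big/\Bigl(\int\varphi\Bigr)^2.
\]
By mollification this extends to $\varphi=g_H(\cdot/\lambda)$ with $\lambda<1$, since $p_H$ is bounded below near its support. This function is at most $g_H$, and equality holds in \eqref{eq:holder} for $(g_H,p_H)$. So the right side is at most $\lambda^{-2}(\lambda^{2H}\hn{g_H}^2+z_H\|g_H\|_q^2)$, which tends to $K_H$ as $\lambda\uparrow1$.

If $h\in\mathcal P(n,a)$ has knots $t_0,\dots,t_n$ and $w_i=h(t_i-)-h(t_i+)$, then $B^H(h)=\sum_{i=0}^nw_iZ_{t_i}$ and $\sum w_i=a\int h$. For the dilated kernels of Lemma~\ref{lem:upper} we have $\sum|w_i|/\sum w_i\to1$. After normalization they thus give elements of $\mathcal M_{n+1}$ for large $n$, and the same bound follows for $W_n$.
\end{proof}

\subsection{The lower bound}

For $h_n\in\mathcal P(n,\tau_n)$ with knots $x_0,\dots,x_n$, put $\pi_n=\frac1n\sum_{i=0}^n\delta_{x_i}$. In the next two lemmas, $n$ may run along a subsequence.

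\begin{lemma}[Cost of the oscillation]\label{lem:lower}
Let $h_n\in\mathcal P(n,\tau_n)$ be bounded in $\HH$. Suppose that $h_n\to g$ in $L^1$ and $\pi_n\Rightarrow\pi$, and let $p$ be the density of the absolutely continuous part of $\pi$. Then
\[
\liminf\hn{h_n}^2\ge\hn g^2+z_H\int g^2p^{-1-2H}.
\]
\end{lemma}

\begin{proof}
\textbf{(1) Separation of scales.} With $\kappa=2\cos(\pi H)/\pi$ we have
\begin{equation}\label{eq:stieltjes}
|\xi|^{-1-2H}=\kappa\int_0^\infty\frac{s^{-2H}}{\xi^2+s^2}\,ds .
\end{equation}
Therefore
\[
\hn h^2=c_H\kappa\int_0^\infty s^{-2H}\mathcal E_s(h)\,ds,\qquad \mathcal E_s(h):=\frac1{2\pi}\int|\hat h(\xi)|^2\frac{\xi^2}{\xi^2+s^2}\,d\xi .
\]
Since $\hat h_n\to\hat g$ pointwise, Fatou's lemma shows that the range $s\le\sqrt n$ contributes at least $\hn g^2$ in the limit. With $s=n\sigma$, the remaining range equals
\[
c_H\kappa\int_{n^{-1/2}}^\infty\sigma^{-2-2H}A_n(\sigma)\,d\sigma,\qquad A_n(\sigma):=\frac{s^2}{\tau_n^2}\,\mathcal E_s(h_n).
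\]
By Fatou's lemma, \eqref{eq:stieltjes} and \eqref{eq:z}, it is enough to prove that, for each $\sigma>0$,
\begin{equation}\label{eq:claim}
\liminf A_n(\sigma)\ge\int g^2\sum_{k\ne0}\frac{\sigma^2}{\sigma^2+(2\pi kp)^2}=\int g^2\Bigl(\frac1{\Theta(p)}-1\Bigr),
\end{equation}
where $\Theta(p)=\frac{2p}\sigma\tanh\frac\sigma{2p}$ and $\Theta(0)=0$. The equality is the partial fraction expansion of $\coth$.

\medskip
\noindent\textbf{(2) The potential of the knots.} Fix $\sigma$ and let $s=n\sigma$. Let $\omega_n$ be the continuous function which equals $1$ at the knots, solves $\omega_n''=s^2\omega_n$ elsewhere, and vanishes at infinity. Then $0<\omega_n\le1$ and $|\omega_n'|\le s$. Pass to a subsequence which realizes the lower limit in \eqref{eq:claim} and along which $\omega_n\to\omega$ weakly-$*$ in $L^\infty$.

The integral of $\omega_n$ is $\frac2s\tanh\frac{s|J|}2$ over a piece $J$, and $\frac1s$ over each outer half-line. If a bounded interval $I$ contains $k$ knots, the concavity of $\tanh$ gives
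\[
\int_I\omega_n\le|I|\,\Theta\Bigl(\frac k{n|I|}\Bigr)+\frac4s .
\]
So $\int_I\omega\le|I|\,\Theta(\pi(I)/|I|)$ whenever $\pi(\partial I)=0$. By Lebesgue differentiation,
\begin{equation}\label{eq:omega}
\omega\le\Theta(p)\quad\text{a.e.}
\end{equation}

\noindent\textbf{(3) Test functions.} For every compactly supported Lipschitz function $\psi$, Plancherel's identity gives
\[
\mathcal E_s(h_n)\ge-2\int h_n\psi'-\int(\psi'^2+s^2\psi^2).
\]
Take $\psi=\tau_ns^{-2}\bigl(\phi\,(1-\omega_n)-\chi\bigr)$ with $\phi,\chi\in C_c^\infty(\R)$. Since $1-\omega_n$ vanishes at the knots and $h_n'=\tau_nh_n$ between them,
\[
-\int h_n\bigl(\phi\,(1-\omega_n)\bigr)'=\tau_n\int h_n\phi\,(1-\omega_n).
\]
The term $\int h_n\chi'$ is bounded, hence negligible compared with $\tau_n$. We obtain
\[
A_n(\sigma)\ge2\int h_n\phi\,(1-\omega_n)-s^{-2}\int\phi^2\omega_n'^2-\int\bigl(\phi\,(1-\omega_n)-\chi\bigr)^2-o(1).
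\]
The function $(1-\omega_n)\omega_n'$ is continuous and bounded by $s$, and its derivative is $s^2\omega_n(1-\omega_n)-\omega_n'^2$. Integrating by parts against $\phi^2$ gives
\[
s^{-2}\int\phi^2\omega_n'^2=\int\phi^2\omega_n(1-\omega_n)+O(1/s).
\]
The terms in $\omega_n^2$ now cancel, so we can pass to the weak limit:
\[
\liminf A_n(\sigma)\ge\int(1-\omega)(2g\phi-\phi^2+2\phi\chi)-\int\chi^2 .
\]
As $g\in L^1\cap L^{1/H}\subset L^2$, this extends to all $\phi,\chi\in L^2$. The choice $\chi=\phi\,(1-\omega)$ turns the right side into $\int(1-\omega)(2g\phi-\omega\phi^2)$. For $\phi=g/\max\{\omega,\varepsilon\}$ this is at least $\int g^2(1-\omega)/\max\{\omega,\varepsilon\}$. Letting $\varepsilon\downarrow0$ and using \eqref{eq:omega} proves \eqref{eq:claim}.
\end{proof}

It remains to show that a good design cannot split into distant clusters. Put $K_*=\liminf_{n\to\infty}n^\gamma U_n$, the lower limit being taken over all integers. By \eqref{eq:few} and Corollary~\ref{cor:upper}, $0<K_*\le K_H$.

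\begin{lemma}[No splitting]\label{lem:tight}
Let $h_n\in\mathcal P(n,\tau_n)$ satisfy $\int h_n=1$, $x_{\lfloor n/2\rfloor}=0$ and $\hn{h_n}^2\to K_*$. Then $(\pi_n)$ is tight and $(h_n)$ is relatively compact in $L^1$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,\frac14)$ and let $i=\lceil\varepsilon n\rceil$. Suppose that $x_{n-i}-x_i\to\infty$ along a subsequence. For $r\in\R$ put $h^-=h_n\mathbf 1_{(-\infty,r]}$ and $h^+=h_n-h^-$. By \eqref{eq:norm},
\[
\hn{h^-}^2+\hn{h^+}^2-\hn{h_n}^2=2H(1-2H)\iint_{x\le r<y}h_n(x)h_n(y)(y-x)^{2H-2}dx\,dy .
\]
The integral of the right side over $r\in\R$ is at most
\[
C\iint h_n(x)h_n(y)|x-y|^{2H-1}dx\,dy\le C(\|h_n\|_2^2+\|h_n\|_1^2)\le C.
\]
So we can choose $r\in(x_i,x_{n-i})$ with $\hn{h^-}^2+\hn{h^+}^2\le K_*+o(1)$. Then $h^\pm\in\mathcal P(k_\pm,\tau_n)$, where $k_\pm\ge\varepsilon n$ and $k_-+k_+\le n+1$. By \eqref{eq:U} and the definition of $K_*$,
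\[
\Bigl(\int h^\pm\Bigr)^2\le(K_*^{-1}+o(1))\Bigl(\frac{k_\pm}n\Bigr)^\gamma\hn{h^\pm}^2 .
\]
The Cauchy--Schwarz inequality gives
\[
1=\Bigl(\int h^-+\int h^+\Bigr)^2\le\Bigl(\frac{k_-}n\Bigr)^\gamma+\Bigl(\frac{k_+}n\Bigr)^\gamma+o(1)\le\varepsilon^\gamma+(1-\varepsilon)^\gamma+o(1),
\]
which is impossible because $\gamma>1$.

The intervals $[x_i,x_{n-i}]$, which contain $0$, therefore stay bounded. Outside them $\pi_n$ has mass $2\varepsilon+o(1)$, and $h_n$ has mass at most $C\sqrt\varepsilon+o(1)$ by \eqref{eq:few}. Together with the compactness in $L^2_{\rm loc}$, this proves the lemma.
\end{proof}

\subsection{The minimax risk and the optimal designs}

\begin{theorem}\label{thm:main}
Let $0<H<\frac12$ and $a>0$.
\begin{enumerate}
\item[(i)] As $n\to\infty$,
\[
R_n\sim K_H\,a^{-2H}\,n^{-(1-H)(1+2H)},
\]
and the quantile design \eqref{eq:quantile} satisfies $v(\bt_n^*)\sim R_n$.
\item[(ii)] For every sequence of fixed designs $\bt_n$ with $v(\bt_n)\sim R_n$,
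\[
\frac1n\sum_{i=1}^n\delta_{a\,n^{-H-1/2}(t_i-t_{\lfloor n/2\rfloor})}\Rightarrow p_H(x)\,dx .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:v}, there are kernels $h_n$ satisfying the assumptions of Lemma~\ref{lem:tight} along a subsequence. Along a further subsequence, $h_n$ converges in $L^1$ to a density $g$, and $\pi_n$ converges to a probability measure $\pi$. Lemma~\ref{lem:lower} and \eqref{eq:holder} give
\begin{equation}\label{eq:chain}
K_*\ge\hn g^2+z_H\int g^2p^{-1-2H}\ge\mathcal L(g)\ge K_H .
\end{equation}
With Corollary~\ref{cor:upper} and Lemma~\ref{lem:seq}, this proves (i).

For (ii), apply the same argument to any subsequence of the minimizers in \eqref{eq:v} for $\bt_n$, translated so that $x_{\lfloor n/2\rfloor}=0$. Equality holds throughout \eqref{eq:chain}. Hence $g$ is a translate of $g_H$, and $p$ is the same translate of $p_H$. In particular $\pi$ has no singular part. Since $0$ is a median of $\pi$, the translation is zero.
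\end{proof}

Minimizing $\mathcal L$ over the dilations of a density, as in \eqref{eq:step}, shows that $K_H=\Lambda_HG_H$, where $G_H$ is the best constant in the Gagliardo--Nirenberg inequality
\[
G_H\,\|g\|_1^2\le\hn g^{2H}\,\|g\|_{1/(1+H)}^{2-2H}.
\]
This constant has a statistical meaning.

\begin{corollary}\label{cor:eff}
For the sample mean with step $\Delta_n^*$ we have $R_n/\E(\hat b_n-b)^2\to G_H$, and $(S_H)^H\le G_H<1$. No sequence of regular grids is asymptotically minimax, whatever the estimator.
\end{corollary}

\begin{proof}
The limit follows from Theorems~\ref{thm:grid} and~\ref{thm:main}. H\"older's inequality $\|g\|_1\le\|g\|_{1/H}^H\|g\|_q^{1-H}$ and \eqref{eq:sob} give the lower bound. By Proposition~\ref{prop:limit}, $g_H$ and $p_H$ tend to zero at $\pm L_H$, so neither is uniform. As $\Lambda_H$ is the value of $\mathcal L$ at a uniform density, $G_H<1$. The last claim follows from Theorem~\ref{thm:main}(ii).
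\end{proof}

For example, at $H=\frac14$ the optimal horizon is of order $n^{3/4}$ and the risk is of order $n^{-9/8}$. Here $(S_H)^H>0.85$, so the estimator of \cite{D} with step $\Delta_n^*$ has efficiency above $85\%$.

\section{Unknown Hurst index}\label{sec:unknown}

The optimal spacing $n^{H-1/2}$ changes by a constant factor when $H$ moves by $1/\log n$. An interval of indices thus involves about $\log n$ different scales. We show that a fixed design must divide its points among these scales, and that a sequential design need not.

\subsection{A budget inequality for fixed designs}

By Theorem~\ref{thm:main}, the quantity $v_H(\bt)^{-1/\gamma_H}$ is, up to constants, the number of optimally placed observations that $\bt$ is worth when the index is $H$. We call it the effective sample size.

\begin{theorem}\label{thm:budget}
Let $a>0$ and $\mathcal I=[H_-,H_+]\subset(0,\frac12)$. There are $C$ and $n_0$ such that every fixed design $\bt$ with $n\ge n_0$ points satisfies
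\[
\int_{\mathcal I}v_H(\bt)^{-1/\gamma_H}\,dH\le C\,\frac n{\log n}.
\]
Consequently, for any sequence of fixed designs and any estimators $\tilde b_n$, for almost every $H\in(0,\frac12)$,
\[
\limsup_{n\to\infty}\Bigl(\frac n{\log n}\Bigr)^{\gamma_H}\sup_{|b|\le1}\E(\tilde b_n-b)^2>0 .
\]
This holds even if the estimators are allowed to depend on $a$ and $H$.
\end{theorem}

\begin{proof}
Let $d_i=t_i-t_{i-1}$. We count the gaps of size comparable to $D$ by
\[
\Sigma(D)=\sum_{i=1}^n\min\{d_i/D,\ D/d_i\}^{2H_-}.
\]
Summing two geometric series for each $i$ gives
\begin{equation}\label{eq:count}
\sum_{j\in\mathbb Z}\Sigma(e^{-j})\le Cn .
\end{equation}

\noindent\textbf{(1) Information requires gaps at the right scale.} Apply \eqref{eq:v} and Lemma~\ref{lem:gap} with $T=a$, and use $\min\{d,1/a\}^{-2H}\le d^{-2H}+a^{2H}$. We find $C_0=C_0(a,\mathcal I)$ such that
\[
\frac1{v_H(\bt)}\le C_0\bigl[(D\,\Sigma(D))^{2-2H}+D^{-2H}\Sigma(D)+n\bigr],\qquad H\in\mathcal I,\ D>0.
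\]
Define $N=N(H)$ by $1/v_H(\bt)=3C_0N^{\gamma_H}$, and choose $D=D(H)=N^{H-1/2}$. Since $(ND)^{2-2H}=ND^{-2H}=N^{\gamma_H}$, we get
\[
3\le\Bigl(\frac{\Sigma(D)}N\Bigr)^{2-2H}+\frac{\Sigma(D)}N+\frac n{N^{\gamma_H}} .
\]
It suffices to bound the integral of $N$ over $\mathcal I'=\{H\in\mathcal I:N(H)\ge n/\log n\}$. As $\min_{\mathcal I}\gamma_H>1$, the last term above is at most $1$ on $\mathcal I'$ for $n\ge n_0$. Hence
\begin{equation}\label{eq:need}
N(H)\le\Sigma(D(H)),\qquad H\in\mathcal I'.
\end{equation}

\noindent\textbf{(2) Each scale serves few indices.} Let $\mathcal I_j=\{H\in\mathcal I':e^{-j-1}<D(H)\le e^{-j}\}$. This set is empty unless $j\ge c\log n$. For such $j$ put
\[
E_j(H)=\exp\frac j{1/2-H},\qquad\text{so that}\qquad E_j'\ge4jE_j .
\]
On $\mathcal I_j$ we have $N=D^{-1/(1/2-H)}$, hence $E_j\le N\le CE_j$. Also $N\le\Sigma(D)\le e\,\Sigma(e^{-j})$ by \eqref{eq:need}. Since $E_j$ is increasing,
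\[
\int_{\mathcal I_j}N\,dH\le\frac Cj\int_{\{H\in\mathcal I:\ E_j(H)\le e\Sigma(e^{-j})\}}E_j'(H)\,dH\le\frac{C\,\Sigma(e^{-j})}{\log n}.
\]
Summing over $j$ and using \eqref{eq:count} proves the inequality.

For a sequence of designs $\bt_n$, Fatou's lemma now gives $\liminf\frac{\log n}nv_H(\bt_n)^{-1/\gamma_H}<\infty$ for almost every $H$. The second claim follows from Lemma~\ref{lem:seq}.
\end{proof}

\subsection{Attaining the budget}

Both constructions below begin with a small pilot sample. Let $m=\lceil n^{1/4}\rceil$. The \emph{pilot times} are $j$ and $j+1/m$ for the integers $m<j\le2m$. The next lemma is proved in Appendix~\ref{app:pilot}.

\begin{lemma}\label{lem:pilot}
There is an estimator $(\hat a,\hat H)$ based on the pilot sample, taking countably many values in $(0,\infty)\times(0,\frac12)$, with the following property. For every $a>0$, $H<\frac12$ and $k\ge1$, the event
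\[
\Omega_n=\{|\hat a-a|+|\hat H-H|\le n^{-1/16}\}
\]
satisfies $\Prob(\Omega_n^c)=O(n^{-k})$, uniformly for $b$ in bounded sets.
\end{lemma}

\begin{theorem}\label{thm:fixed}
Let $\nu$ be a positive continuous probability density on $[0,\frac12]$. There are fixed designs with at most $n$ points and estimators $\tilde b_n$, none depending on $(a,b,H)$, such that for all $a>0$, $H\in(0,\frac12)$ and $M>0$,
\[
\limsup_{n\to\infty}\Bigl(\frac{\nu(H)\,n}{\log n}\Bigr)^{\gamma_H}\sup_{|b|\le M}\E(\tilde b_n-b)^2\le C\,(a^{-2}+z_H),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
For the integers $0\le j\le\frac12\log n$ put $H_j=j/\log n$ and $N_j=\lfloor\nu(H_j)n/(2\log n)\rfloor$. After the pilot times, place one regular grid for each $j$, one after another. The $j$-th grid has $N_j$ points and step $N_j^{H_j-1/2}$. The whole design has $(\frac12+o(1))n$ points. Let $\bar X_j$ be the average of $X$ over the $j$-th grid, and let $\tilde b_n=\bar X_{\hat\jmath}$ with $\hat\jmath=\lfloor\hat H\log n\rfloor$.

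On $\Omega_n$ and for large $n$, the index $\hat\jmath$ lies in a deterministic set of at most two values $j$, each with $|H_j-H|\le2/\log n$. For these, $N_j\sim\nu(H)n/(2\log n)$, and the horizon of the grid is $\lambda N_j^{H+1/2}$ with $e^{-2}\le\lambda\le e^2$. The last term of \eqref{eq:X} is $O(e^{-am})$ in $L^2$. By stationarity and Theorem~\ref{thm:grid}(a),
\[
\E(\bar X_j-b)^2\le(e^4+o(1))(a^{-2}+z_H)N_j^{-\gamma_H}.
\]
All the variables $\bar X_j-b$ have bounded fourth moments. So $\Omega_n^c$ contributes at most $C\log n\;\Prob(\Omega_n^c)^{1/2}$, which is negligible.
\end{proof}

\subsection{Two-stage designs}

\begin{theorem}\label{thm:two}
There are two-stage designs with at most $n$ points, observed in increasing order of time, and estimators $\tilde b_n$, none depending on $(a,b,H)$, such that for all $a>0$, $H\in(0,\frac12)$ and $M>0$,
\[
\lim_{n\to\infty}n^{\gamma_H}\sup_{|b|\le M}\E(\tilde b_n-b)^2=K_H\,a^{-2H}.
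\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:seq} and Theorem~\ref{thm:main}. For $\theta=(a,H)$ write $f_\theta$ for the density in \eqref{eq:spec}, and let $\mathcal V_\theta(\mu)=\int|\hat\mu|^2f_\theta$ be the variance of $\int Z\,d\mu$. Put $n'=n-2m$. For each possible value $\theta'$ of $\hat\theta=(\hat a,\hat H)$, choose $\mu_{\theta'}\in\mathcal M_{n'}$ with
\[
\mathcal V_{\theta'}(\mu_{\theta'})\le W_{n'}(\theta')+n^{-2}.
\]
By stationarity we may take its atoms in $[n,\infty)$. The second stage observes $X$ at the atoms of $\mu_{\hat\theta}$, and we set $\tilde b_n=\int X\,d\mu_{\hat\theta}$.

\medskip
\noindent\textbf{(1) The error in the parameters.} Let $\theta$ be the true value and $|\theta'-\theta|\le n^{-1/16}$. On the band $\bigl|\log|\lambda|\bigr|\le(\log n)^2$, the ratio $f_\theta/f_{\theta'}$ tends to $1$ uniformly. Outside the band both densities have mass $O(e^{-c(\log n)^2})$. Since $|\hat\mu|\le2$ on $\mathcal M_{n'}$, we have, uniformly in $\mu$ and $\theta'$,
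\[
\mathcal V_\theta(\mu)\le(1+o(1))\mathcal V_{\theta'}(\mu)+n^{-2},
\]
and the same with $\theta$ and $\theta'$ exchanged. Using both inequalities gives
\[
\mathcal V_\theta(\mu_{\hat\theta})\le(1+o(1))W_{n'}(\theta)+O(n^{-2})\qquad\text{on }\Omega_n .
\]
On $\Omega_n^c$ the left side is at most $4\rho(0)$. By Lemma~\ref{lem:pilot} and Corollary~\ref{cor:upper},
\begin{equation}\label{eq:plug}
\E\,\mathcal V_\theta(\mu_{\hat\theta})\le(K_Ha^{-2H}+o(1))\,n^{-\gamma}.
\end{equation}

\noindent\textbf{(2) The dependence between the stages.} Let $\mathbf Z$ be the vector of the values of $Z$ at $0$ and at the pilot times, and let $\mathbf C$ be its covariance matrix. By \eqref{eq:X}, $\hat\theta$ is a function of $\mathbf Z$. The sequence $(Z_{k/m})_{k\in\mathbb Z}$ has spectral density $m\sum_kf(m(\lambda+2\pi k))$ on $[-\pi,\pi]$. The term $k=1$ shows that this is at least $c\,m^{-2H}$. Hence
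\[
\E|\mathbf C^{-1}\mathbf Z|^2=\operatorname{tr}\mathbf C^{-1}\le Cm^{1+2H}.
\]
For $t\ge n$, the decay of $\rho$ gives $|\E[Z_t\mathbf Z]|^2\le Cm\,n^{4H-4}$. So $P_t:=\E[Z_t\mid\mathbf Z]$ satisfies
\[
\E\sup_{t\ge n}P_t^2\le Cm^{2+2H}n^{4H-4}\le Cn^{-5/4}=o(n^{-\gamma}).
\]
Now decompose
\[
\tilde b_n-b=\int(Z_t-P_t)\,\mu_{\hat\theta}(dt)+\int\bigl(P_t-e^{-at}(b+Z_0)\bigr)\mu_{\hat\theta}(dt).
\]
The second term has second moment $o(n^{-\gamma})$, because $\mu_{\hat\theta}$ has total variation at most $2$. The process $Z-P$ is independent of $\mathbf Z$, and its covariance is dominated by that of $Z$ as a quadratic form. So the second moment of the first term is at most $\E\,\mathcal V_\theta(\mu_{\hat\theta})$, and \eqref{eq:plug} completes the proof.
\end{proof}

\section{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{The limit problem (proof of Proposition~\ref{prop:limit})}\label{app:limit}

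\paragraph{Existence and symmetry.} By rearrangement there is a minimizing sequence of symmetric decreasing densities. It is bounded in $L^{1/H}$ and in $L^q$, hence dominated by the integrable function $C\min\{|x|^{-H},|x|^{-1-H}\}$. By Helly's theorem a subsequence converges a.e. The limit is a density by dominated convergence, and a minimizer by Fatou's lemma. By the case of equality in the rearrangement inequality, every minimizer is a translate of a symmetric decreasing one.

Let $g$ be a symmetric decreasing minimizer. We shall use that $\mathcal L(h)\ge K_H(\int h)^2$ for all $h\ge0$, by homogeneity.

\paragraph{Compact support.} For $t>0$ let $g_t=(g-t)_+$ and $\eta(t)=\int\min\{g,t\}$. We have $\hn{g_t}\le\hn g$ and $\mathcal L(g_t)\ge K_H(1-2\eta(t))$. Therefore
\[
2K_H\eta(t)\ge z_H\bigl(\|g\|_q^2-\|g_t\|_q^2\bigr)\ge z_H\|g\|_q^{2-q}\int(g^q-g_t^q).
\]
By concavity, $g^q-g_t^q\ge qg^{q-1}\min\{g,t\}$ where $g>0$. So there is a constant $A$, independent of $t$, with
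\[
\int_{\{g>0\}}g^{q-1}\min\{g,t\}\le A\,\eta(t).
\]
Define $\delta$ by $\delta^{q-1}=2A$. Then the set $\{g\le\delta\}$ contributes at most half of $\eta(t)$, so
\[
t\,|\{g>t\}|\le\eta(t)\le2t\,|\{g>\delta\}|\le2t/\delta .
\]
Letting $t\downarrow0$ shows that $\{g>0\}$ is an interval with endpoints $\pm L$, where $L<\infty$.

\paragraph{Decay at the endpoints.} Let $\beta$ be the multiple of the torsion function $\beta_L$ for which $\langle\beta,\phi\rangle_\HH=K_H\int\phi$ whenever $\phi$ vanishes outside $[-L,L]$. Take $\phi=(g-\beta)_+$. For $0<t<1$ we have $0\le g-t\phi\le g$, so
\[
K_H\Bigl(1-t\int\phi\Bigr)^2\le\mathcal L(g-t\phi)\le K_H-2t\langle g,\phi\rangle_\HH+t^2\hn\phi^2 .
\]
Letting $t\downarrow0$ gives $\langle g-\beta,\phi\rangle_\HH\le0$. On the other hand $\hn\phi^2\le\langle g-\beta,\phi\rangle_\HH$ by \eqref{eq:norm}. Thus $\phi=0$, that is, $g\le\beta$.

\paragraph{Uniqueness.} We use the height function of \cite{DYY}. Convexity of fractional energies along the resulting interpolation appears in Delgadino and Vaughan~\cite{DV}; see also \cite{JZZ}, where a series expansion is used for a related energy. We give the short argument needed here.

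For $0<r<1$ define $y(r)$ by $\int\min\{g,y(r)\}=r$. The function $y$ is increasing and convex, with derivative $u(r)=1/|\{g>y(r)\}|$ a.e. The layer cake formula reads
\[
g=\int_0^1\chi_{u(r)}\,dr,\qquad\chi_u:=u\,\mathbf 1_{\{|x|<1/(2u)\}} .
\]
Conversely, for every positive, nondecreasing and integrable $u$, this formula defines a symmetric decreasing density with height function $y(r)=\int_0^ru$. In these variables
\begin{equation}\label{eq:height}
\int g^q=q\int_0^1y(r)^{q-1}dr,\qquad\hn g^2=2\iint_{r<r'}\langle\chi_{u(r)},\chi_{u(r')}\rangle_\HH\,dr\,dr'.
\end{equation}
The second identity follows from \eqref{eq:norm} and Tonelli's theorem, since the increments of $\chi_u$ and $\chi_v$ never have opposite signs. For $0<u\le v$, the covariance of the fBm gives
\[
\langle\chi_u,\chi_v\rangle_\HH=uv\Bigl[\Bigl(\frac1{2u}+\frac1{2v}\Bigr)^{2H}-\Bigl(\frac1{2u}-\frac1{2v}\Bigr)^{2H}\Bigr]=2^{1-2H}\sum_{k\ge0}\binom{2H}{2k+1}\frac{u^{2k+2-2H}}{v^{2k}} .
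\]
The coefficients are positive because $0<2H<1$. The function $u^\alpha v^{-\alpha'}$ is convex on $(0,\infty)^2$ when $\alpha'\ge0$ and $\alpha\ge\alpha'+1$, as its Hessian shows. So $\hn g^2$ is a convex functional of the nondecreasing function $u$.

By \eqref{eq:height} and $q<1$, the functional $\int g^q$ is strictly convex in $u$, and so is its power $\|g\|_q^2$. If there were two distinct symmetric decreasing minimizers, the average of their functions $u$ would give a density with $\mathcal L<K_H$. \qed

\subsection{The pilot estimator (proof of Lemma~\ref{lem:pilot})}\label{app:pilot}

Let $\hat V=\frac1m\sum_{m<j\le2m}(X_{j+1/m}-X_j)^2$, and let $\hat Q$ be the empirical variance of $(X_j)_{m<j\le2m}$. Put
\[
\tilde H=-\frac{\log\hat V}{2\log m},\qquad\tilde a=\Bigl(\frac{\hat Q}{\tilde H\,\Gamma(2\tilde H)}\Bigr)^{-1/(2\tilde H)} .
\]
The second formula is the moment estimator used in \cite{D}, with $\tilde H$ in place of $H$. Let $(\hat a,\hat H)$ be obtained by rounding both values up to multiples of $1/n$. If the result is undefined or lies outside $(0,\infty)\times(0,\frac12)$, replace it by $(1,\frac14)$.

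The stationary sequences $(Z_j)$ and $(m^H(Z_{j+1/m}-Z_j))$ have spectral densities bounded uniformly in $m$. For the first this is clear from \eqref{eq:spec}. For the second it follows from
\[
\sum_k|\lambda+2\pi k|^{-1-2H}\min\{4,(\lambda+2\pi k)^2/m^2\}\le Cm^{-2H},\qquad|\lambda|\le\pi .
\]
So the averages of $m$ consecutive terms of these Gaussian sequences, and the averages of their squares, have variance $O(1/m)$. Since $\|Z_{1/m}-Z_0-B^H_{1/m}\|_{L^2}\le C/m$, we also have $m^{2H}\E(Z_{1/m}-Z_0)^2=1+O(m^{H-1})$. The last term of \eqref{eq:X} is exponentially small at the pilot times. Altogether, uniformly for bounded $b$,
\[
\|m^{2H}\hat V-1\|_{L^2}+\|\hat Q-\rho(0)\|_{L^2}\le Cm^{-1/2}\le Cn^{-1/8}.
\]
Both variables are polynomials of degree two in a Gaussian vector. By hypercontractivity the same bound holds in every $L^r$, $r<\infty$. By Markov's inequality, both are at most $n^{-1/12}$ in absolute value outside an event of probability $O(n^{-k})$. When this is so, $|\tilde H-H|+|\tilde a-a|\le Cn^{-1/12}$, and $\Omega_n$ occurs for large $n$. \qed

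\begin{thebibliography}{99}\small
\bibitem{A} R.~K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.} 2 (1974).
\bibitem{B} K. Benhenni. Approximating integrals of stochastic processes: extensions. \emph{J. Appl. Probab.} 35 (1998).
\bibitem{CKM} P. Cheridito, H. Kawaguchi, M. Maejima. Fractional Ornstein--Uhlenbeck processes. \emph{Electron. J. Probab.} 8 (2003).
\bibitem{CT} K. Chiba, T. Takabatake. Asymptotically efficient estimation of ergodic rough fractional Ornstein--Uhlenbeck process under continuous observations. arXiv:2204.03271.
\bibitem{CM} D. Cioranescu, F. Murat. A strange term coming from nowhere. In \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997.
\bibitem{DGP} L. De Luca, M. Goldman, M. Ponsiglione. Dynamics of screened particles towards equi-spaced ground states. arXiv:2505.21768.
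\bibitem{DPS} L. De Luca, M. Ponsiglione, E. Spadaro. Two slope functions minimizing fractional seminorms and applications to misfit dislocations. arXiv:2207.04741.
\bibitem{DV} M.~G. Delgadino, M. Vaughan. Continuous symmetrizations and uniqueness of solutions to nonlocal equations. arXiv:2310.13221.
\bibitem{DYY} M.~G. Delgadino, X. Yan, Y. Yao. Uniqueness and non-uniqueness of steady states of aggregation-diffusion equations. \emph{Comm. Pure Appl. Math.} 75 (2022); arXiv:1908.09782.
\bibitem{DPV} E. Di Nezza, G. Palatucci, E. Valdinoci. Hitchhiker's guide to the fractional Sobolev spaces. \emph{Bull. Sci. Math.} 136 (2012).
\bibitem{D} S. Douissi. Berry--Ess\'een bounds for fractional Vasicek-type processes: continuous and high-frequency regimes. arXiv:2611.23985.
\bibitem{FS} R.~L. Frank, R. Seiringer. Non-linear ground state representations and sharp Hardy inequalities. \emph{J. Funct. Anal.} 255 (2008).
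\bibitem{Ge} R.~K. Getoor. First passage times for symmetric stable processes in space. \emph{Trans. Amer. Math. Soc.} 101 (1961).
\bibitem{GL} R.~D. Gill, B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995).
\bibitem{G} M.~S. Ginovyan. Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.
\bibitem{JZZ} Y. Jiang, X. Zeng, H.-S. Zhou. Uniqueness and nondegeneracy of positive solutions for a class of fractional Schr\"odinger equations in $\R$. arXiv:2611.20376.
\bibitem{Lie} E.~H. Lieb. Sharp constants in the Hardy--Littlewood--Sobolev and related inequalities. \emph{Ann. of Math.} 118 (1983).
\bibitem{Lio} P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 1 (1984).
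\bibitem{PT} V. Pipiras, M.~S. Taqqu. Integration questions related to fractional Brownian motion. \emph{Probab. Theory Related Fields} 118 (2000).
\bibitem{R} K. Ritter. \emph{Average-Case Analysis of Numerical Problems}. Lecture Notes in Math. 1733, Springer, 2000.
\bibitem{SY} J. Sacks, D. Ylvisaker. Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37 (1966).
\bibitem{S} M.~L. Stein. Predicting integrals of stochastic processes. \emph{Ann. Appl. Probab.} 5 (1995).
\bibitem{TYZ} T. Takabatake, J. Yu, C. Zhang. Optimal estimation for general Gaussian processes. arXiv:2509.04987.
\bibitem{V} J. Vyb\'iral. A variant of Schur's product theorem and its applications. \emph{Adv. Math.} 368 (2020).
\bibitem{WXYZ} X. Wang, W. Xiao, J. Yu, C. Zhang. Maximum likelihood estimation of fractional Ornstein--Uhlenbeck process with discretely sampled data. Working paper, 2025.
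\bibitem{WW} G.~W. Wasilkowski, H. Wo\'zniakowski. Can adaption help on the average? \emph{Numer. Math.} 44 (1984).
\bibitem{XY} W. Xiao, J. Yu. Asymptotic theory for rough fractional Vasicek models. \emph{Econom. Lett.} 177 (2019).
\end{thebibliography}

\end{document}
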